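\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1.15in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\SQEMA}{\textsf{SQEMA}}
\newcommand{\ALBA}{\textsf{ALBA}}
\newcommand{\BLUR}{\textsf{BLUR}}
\newcommand{\dia}{\Diamond}
\newcommand{\ra}{\rightarrow}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\Tow}{\mathsf{Tow}}
\newcommand{\Stab}{\mathsf{Stab}}
\newcommand{\Inst}{\mathsf{Inst}}
\newcommand{\gF}{\mathfrak{F}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\md}[1]{\langle #1\rangle}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[Blurred substitutions]{Blurred substitutions: a complete procedure for
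the locally d-persistent van Benthem formulae}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the algorithm \SQEMA\ of Conradie, Goranko and Vakarelov succeeds on a
modal formula, the formula is locally d-persistent, hence canonical, and the
output is a local first-order equivalent of it.

We give a procedure, \BLUR, for the basic modal language, which carries the
same guarantee and also satisfies a converse. It succeeds exactly on the
locally d-persistent van Benthem formulae, the van Benthem formulae being those
whose local validity can be tested on first-order definable valuations. It
succeeds wherever \SQEMA\ does, and also on a formula whose frames cannot be
defined by any set of pure hybrid formulae. Unlike \SQEMA, it may run forever,
and we prove that no correct terminating algorithm covers the same formulae.

Two applications follow. Every van Benthem formula can be effectively replaced
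by a locally frame-equivalent canonical formula, so the logic of its frames is
finitely axiomatizable. Every d-persistent monadic regular formula is
first-order definable.
\end{abstract}

\maketitle

\section*{Introduction}

A modal axiom that is both first-order definable and canonical axiomatizes the
logic of an elementary class of frames. The Sahlqvist formulae \cite{Sahlqvist}
and the more general inductive formulae \cite{GV} have both properties.
First-order definability is undecidable \cite{Chagrova}, so one looks for
effective tests which recognize as many such axioms as possible.

The algorithm \SQEMA\ of Conradie, Goranko and Vakarelov \cite{CGV1} is a test
of this kind. It tries to rewrite its input into a \emph{pure} formula, built
from nominals with forward and inverse modalities. The main theorem of
\cite{CGV1} states that, if the attempt succeeds, then the input is locally
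d-persistent and the translation of the pure formula is a local first-order
equivalent of it. The algorithm was later extended to richer languages
\cite{CGV2}, and strengthened by substitutions \cite{CGV3} and monotonicity
tests \cite{CG4}. The algorithm \ALBA\ \cite{CP} carries the method over to
non-classical logics. These algorithms also work by reduction to pure formulae.
The recursive extension \cite{CGV5} goes further, but its output involves fixed
points and its success does not imply canonicity.

An older approach is due to van Benthem \cite{vBBook}. Call $\phi$ a \emph{van
Benthem formula} if, whenever it is refutable at a point of a frame, it is
refuted there by a valuation that is first-order definable with parameters.
These formulae form a recursively enumerable class, and their first-order
equivalents are computable. They need not be canonical, however. For example,
$\Box\dia\top\ra\Box(\Box(\Box p\ra p)\ra p)$ can always be tested on
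complements of singletons, yet it axiomatizes an incomplete logic \cite{vB79}.

In this paper we modify van Benthem's method so that it detects d-persistence,
and does so without missing any case. A definable set is not substituted as it
stands. It is first \emph{blurred}, that is, closed under an equivalence
relation from a chain of such relations, about which only a few first-order
axioms are assumed. In a Kripke frame these relations can be read as equality,
which gives correspondence. In a descriptive frame they can be read as finite
partitions into admissible sets, which gives canonicity. We call the resulting
procedure \BLUR\ and prove the following, all for the basic modal language.

\begin{itemize}
\item \BLUR\ succeeds on $\phi$ if and only if $\phi$ is a locally d-persistent
van Benthem formula, and it then returns a local first-order equivalent
(Theorem~\ref{Main}).

\item In this equivalence, definable valuations can be replaced by valuations
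that are merely invariant under the automorphisms fixing a set of bounded size.
As a consequence of the global version of this statement, every d-persistent
monadic regular formula is first-order definable (Corollary~\ref{Regular}).

\item \BLUR\ succeeds on every locally d-persistent formula that is locally
frame-equivalent to a pure formula, and so wherever \SQEMA\ does. It also
succeeds on a formula that is not frame-equivalent to any set of pure formulae
(Theorem~\ref{Strict}). Thus no method based on reduction to pure formulae can
match it, even after replacing the input by an equivalent one.

\item The first-order conditions returned by \BLUR\ have a model-theoretic
characterization, and a canonical axiom can be computed from each of them
(Theorem~\ref{Inverse}). In particular, the logic of the frames of any van
Benthem formula is finitely axiomatizable (Corollary~\ref{Repair}).
\end{itemize}

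The last item should be compared with the inverse correspondence theorems of
Kracht \cite{Kracht} and Kikot \cite{Kikot}, which treat the conditions arising
from Sahlqvist and inductive formulae. For an arbitrary elementary class,
Hodkinson \cite{Hodkinson} gives an infinite axiomatization of its logic, and a
finite one need not exist \cite{Hughes}.

There are two limitations. \BLUR\ is a semi-decision procedure, whereas \SQEMA\
terminates. Proposition~\ref{Undec} shows that this cannot be avoided. Also,
\BLUR\ does not cover all elementary canonical formulae: it misses the
conjunction of transitivity with McKinsey's axiom (Section~\ref{Concl}).

Several ingredients are classical. Compactness applied to substitution
instances is van Benthem's idea. The bounded morphism from a saturated model
onto a canonical frame is Fine's \cite{Fine}. Approximating minimal valuations
by admissible sets goes back to Sambin and Vaccaro \cite{SV}, and finite
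partitions are used to approximate first-order conditions in \cite{Hodkinson}.
The notion of support is borrowed from permutation models of set theory. To our
knowledge, the blurred instances and their completeness are new.

Section~\ref{Prelim} collects the preliminaries. Section~\ref{Alg} describes
the procedure and Section~\ref{Examples} runs it on two formulae. Correctness
and canonicity are proved in Section~\ref{Correct}, and the completeness
results in Section~\ref{Complete}. Section~\ref{Concl} discusses what remains
open.

\section{Preliminaries}\label{Prelim}

\subsection{Languages, frames and persistence}

We follow \cite{BRV,CGV1}. Formulae belong to the basic modal language $\ML$
unless we say otherwise. The first-order language of frames is $L_0$, with
symbols $R$ and $=$. The standard translation $\ST(\phi,x)$ also uses a
predicate $P_i$ for each variable $p_i$ of $\phi$. A \emph{pure} formula is
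built from nominals by Boolean connectives, $\dia$, $\dia^{-1}$ and the
universal modality $\md{\mathsf U}$. Its validity refers to all assignments of
points to the nominals.

We write $F=(W,R)$ for Kripke frames, $R(w)$ for the set of successors of $w$,
and $\dia X$ for the set of points with a successor in $X$. A general frame
$\gF=(W,R,\bW)$ has underlying Kripke frame $\gF_\sharp$. It is
\emph{descriptive} if it is differentiated, tight and compact. Validity at a
point is written $F,w\Vdash\phi$ or $\gF,w\Vdash\phi$. An $L_0$-formula
$\alpha(x)$ is a \emph{local equivalent} of $\phi$ if, for all $F$ and $w$, we
have $F,w\Vdash\phi$ iff $F\models\alpha(w)$. Two formulae are \emph{(locally)
frame-equivalent} if they are valid in the same (pointed) Kripke frames.

A formula or set of formulae $\Gamma$ is \emph{locally d-persistent} if
$\gF,w\Vdash\Gamma$ implies $\gF_\sharp,w\Vdash\Gamma$ for all descriptive
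$\gF$ and all $w$. It is \emph{d-persistent} if $\gF\Vdash\Gamma$ implies
$\gF_\sharp\Vdash\Gamma$ for all descriptive $\gF$. The first property implies
the second, and the second implies canonicity.

Bounded morphisms are not assumed to be onto. If $f:F\to G$ is one and $V$ is a
valuation on $G$, then $u$ satisfies the same formulae under the pullback
$f^{-1}V$ as $f(u)$ does under $V$.

\subsection{Saturated structures}

Throughout, $\kappa$ is an infinite cardinal. Call a structure
\emph{$\kappa$-rich} if it is $\kappa$-saturated and strongly
$\kappa$-homogeneous. The latter property ensures that two points with the same
type over a set $A$ of size less than $\kappa$ are conjugate under an
automorphism fixing $A$ pointwise. We use the following standard fact: every
structure has an elementary extension all of whose reducts are $\kappa$-rich
(take a sufficiently big or special model \cite[Chapter 10]{Hodges}).

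The dual $\bB_*$ of a modal algebra $\bB$ is the descriptive frame of its
ultrafilters. Here $u$ sees $u'$ iff $\dia X\in u$ for all $X\in u'$, and the
admissible sets are the sets $\widehat X=\{u:X\in u\}$. Every descriptive frame
is isomorphic to the dual of its algebra of admissible sets. The next lemma is
essentially from \cite{Fine}.

\begin{lem}\label{TypeMap}
Let $M$ be a $\kappa$-saturated structure whose language contains $R$, and let
$A\subseteq M$ with $|A|<\kappa$. Let $\bB$ be a Boolean algebra of
$A$-definable subsets of $M$ closed under $\dia$. Then
\[ t(a)=\{X\in\bB: a\in X\} \]
defines a bounded morphism from $(M,R)$ onto $(\bB_*)_\sharp$. Moreover,
$(M,R,\bB),a\Vdash\phi$ iff $\bB_*,t(a)\Vdash\phi$.
\end{lem}

\begin{proof}
An ultrafilter of $\bB$ is a finitely satisfiable set of conditions over $A$,
so $t$ is onto. Clearly $t$ preserves $R$. If $t(a)$ sees $u$, then $a$ has a
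successor in each $X\in u$. By saturation over $A\cup\{a\}$, one successor $b$
lies in all of them, and then $t(b)=u$. The last assertion holds because
$t^{-1}(\widehat X)=X$.
\end{proof}

\subsection{Van Benthem formulae and supports}

A \emph{plain instance} of $\phi(p_1,\dots,p_m)$ is a formula
\[ \forall\bar z\;\ST(\phi,x)\,[\,\theta_i(u,\bar z)/P_iu\,]_{i\le m}, \]
where the $\theta_i$ are $L_0$-formulae and clashes of variables are avoided.
It holds at every point at which $\phi$ is valid. We call $\phi$ a \emph{van
Benthem formula} if its plain instances together entail $\ST(\phi,x)$. This is
the definition of the introduction in other words. It describes the class
$M_1^{\mathrm{sub}}$ of \cite{vBBook} (for the name, see \cite{CPS}), which
should not be confused with the syntactic Sahlqvist--van Benthem class. By
compactness, finitely many plain instances suffice. They can be found by proof
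search, and their conjunction is a local equivalent of $\phi$.

\begin{defi}
A set $A$ of points of $F$ \emph{supports} a valuation $V$ if each $V(p)$ is
invariant under all automorphisms of $F$ that fix $A$ pointwise.

A formula $\phi$ is \emph{$\kappa$-supported} if, whenever $F,w\nVdash\phi$, it
is false at $w$ under a valuation supported by a set of size less than
$\kappa$. It is \emph{globally $\kappa$-supported} if, whenever $F\nVdash\phi$,
it is false at some point under such a valuation. It is \emph{(globally)
supported} if it is (globally) $\kappa$-supported for some $\kappa$.
\end{defi}

The orbits of the automorphisms fixing $A$ pointwise form the \emph{orbit
frame} $F/A$, whose relation is the image of $R$. The quotient map
$w\mapsto[w]$ is a surjective bounded morphism for both $R$ and $R^{-1}$. The
valuations supported by $A$ are exactly the pullbacks of valuations on $F/A$.
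The points of $A$ have singleton orbits, so an induction on pure formulae
gives:
\begin{equation}\label{PureOrbit}
\parbox{0.85\textwidth}{if the nominals of a pure formula name points of $A$,
then it is true at $w$ in $F$ iff it is true at $[w]$ in $F/A$.}
\end{equation}

Recall from \cite{GV,CGV1} that \emph{box-formulae} are built from variables by
the operations $\beta\mapsto\Box\beta$ and $\beta\mapsto(\gamma\ra\beta)$,
where $\gamma$ is positive. \emph{Monadic regular formulae} are built from
$\top$, $\bot$, positive formulae and negated box-formulae by $\land$, $\lor$
and $\Box$. The inductive formulae are those regular formulae that satisfy an
acyclicity condition.

\begin{prop}\label{Supp}
The following formulae are $\omega$-supported:
\begin{enumerate}
\item van Benthem formulae;
\item formulae locally frame-equivalent to a pure formula;
\item monadic regular formulae.
\end{enumerate}
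A formula frame-equivalent to a pure formula is globally $\omega$-supported.
\end{prop}

\begin{proof}
(1) A definable valuation is supported by its parameters.

(2) Let $\phi$ be locally frame-equivalent to the pure formula $\pi$, and let
$F,w\nVdash\phi$. Then $\pi$ fails at $w$ with its nominals in some finite set
$A$. By (\ref{PureOrbit}), $\pi$ is not valid at $[w]$ in $F/A$, so neither is
$\phi$. Pull a refuting valuation back to $F$. The same argument proves the
final assertion.

(3) This is the minimal valuation argument of \cite{GV}. Let $\phi$ be false at
$w$ under $V$. Its negation is equivalent to a formula built from negative
formulae and box-formulae by $\land$, $\lor$ and $\dia$. Choose true disjuncts
and witnesses for the diamonds. This gives finitely many requirements of the
form ``$\beta$ is true at $a$'', with $\beta$ negative or a box-formula, such
that $V$ meets them and every valuation meeting them refutes $\phi$ at $w$.

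If a box-formula is true at $a$ under each member of a nonempty family of
valuations, it is true at $a$ under their intersection. This follows by
induction, since positive formulae are monotone. Hence there is a least
valuation $V_0$ meeting the requirements on box-formulae. Being least, it is
supported by the finitely many points $a$ involved. As $V_0\subseteq V$, it
also meets the requirements on negative formulae.
\end{proof}

\section{The procedure BLUR}\label{Alg}

\subsection{Towers and blurred instances}

Let $L_E$ be $L_0$ with an additional binary predicate $E_k$ for each
$k\in\mathbb Z$. A \emph{tower} is a model of the theory $\Tow$, which says,
for every $k$:
\begin{itemize}
\item[(T1)] $E_k$ is an equivalence relation;
\item[(T2)] $E_k\subseteq E_{k+1}$;
\item[(T3)] $\forall u\,u'\,v\,\bigl(E_kuu'\land Ruv\ra
\exists v'(Ru'v'\land E_{k+1}vv')\bigr)$.
\end{itemize}
A subset of a tower is \emph{$k$-stable} if it is a union of $E_k$-classes. The
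\emph{$k$-blur} of $X$ is $E_k[X]$, the least $k$-stable set containing $X$. By
(T2) and (T3),
\begin{equation}\label{Shift}
\text{if $X$ is $(k+1)$-stable, then both $X$ and $\dia X$ are $k$-stable.}
\end{equation}

A \emph{blurred instance} of $\phi(p_1,\dots,p_m)$, of level $k$, is a formula
\[
\forall\bar z\;\ST(\phi,x)\,
[\,\exists v(E_kuv\land\theta_i(v,\bar z))/P_iu\,]_{i\le m},
\]
where the $\theta_i$ are $L_E$-formulae. Its only free variable is $x$, and it
contains no $P_i$. Let $\Inst(\Gamma)$ be the set of all blurred instances of
members of $\Gamma$. Let $\Stab(\phi)$ be the set of sentences saying that
$P_i$ is $k$-stable, for $i\le m$ and $k\in\mathbb Z$.

\begin{defi}
We write $\Gamma\rhd\phi$ if
$\Tow\cup\Stab(\phi)\cup\Inst(\Gamma)\models\ST(\phi,x)$, where $x$ is treated
as a constant. A finite subset of the premises which entails $\ST(\phi,x)$ is a
\emph{certificate}. We omit braces when $\Gamma$ is a singleton.
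\end{defi}

For recursively enumerable $\Gamma$ the premises are recursively enumerable, so
a certificate can be found whenever $\Gamma\rhd\phi$.

\subsection{The procedure}

On input $\phi$, \BLUR\ proceeds as follows.

\begin{description}
\item[Step 1] Form $\ST(\phi,x)$ and start enumerating
$\Tow\cup\Stab(\phi)\cup\Inst(\phi)$.

\item[Step 2] In parallel with the enumeration, run a complete first-order
proof search for a derivation of $\ST(\phi,x)$ from the premises listed so far.
If one is found, let $\Sigma$ be the certificate that it uses.

\item[Step 3] Replace every $E_k$ by $=$ in the blurred instances belonging to
$\Sigma$. Return the conjunction of the results, and report success.
\end{description}

Thus \BLUR\ succeeds on $\phi$ iff $\phi\rhd\phi$. Its output is equivalent to
a conjunction of plain instances of $\phi$. The \emph{global version} of \BLUR\
is the same, except that each blurred instance is prefixed with $\forall x$.

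\section{Two examples of the execution of BLUR}\label{Examples}

In both examples we exhibit a certificate. We argue in a tower with a point $w$
satisfying the chosen instance, and a valuation $V$ whose values are stable at
the levels involved.

\begin{exa}
Consider $\dia\Box p\ra\Box\dia p$. Take the instance of level $0$ given by
$\theta(v,z)=Rzv$. Suppose that $\dia\Box p$ is true at $w$ under $V$, so that
$R(a)\subseteq V(p)$ for some $a\in R(w)$. The set $Q=E_0[R(a)]$ is contained
in $V(p)$, and it makes $\dia\Box p$ true at $w$. By the instance it makes
$\Box\dia p$ true at $w$, and then so does $V$. Step 3 returns a formula
equivalent to
\[ \forall y\,z\,\bigl(Rxy\land Rxz\ra\exists u(Ryu\land Rzu)\bigr). \]
\end{exa}

\begin{exa}\label{Star}
The next certificate uses two levels and the axiom (T3). Let
$\phi^*=\Box\Box\dia\top\land\Box\nu\land\mu$, where
\begin{align*}
\nu&=\dia(q\land\dia q')\land\dia(r\land\dia r')\ra
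\dia\bigl((q\land r)\lor(q'\land r\land\dia r)\lor(r'\land q\land\dia q)\bigr),\\
\mu&=\dia s\land\Box\dia p\ra\Box s\lor\dia\Box p.
\end{align*}
Take the instance of level $0$ in which $q,q',r,r',s$ receive the
$E_0$-classes of five parameters, and $p$ receives
\[ Q=E_0\bigl[\{v:\exists v'(Rvv'\land E_0vv')\}\bigr]. \]
We show that $\phi^*$ is true at $w$ under every $1$-stable valuation $V$.

The first conjunct has no variables, so it is given by the instance. For the
second, suppose that the antecedent of $\nu$ is true under $V$ at $a\in R(w)$.
Replace the values of $q,q',r,r'$ by the $E_0$-classes of the four witnesses.
This shrinks the values and keeps the antecedent true. By the instance the
consequent becomes true at $a$. It is positive, so it is also true under $V$.

Now suppose that $\mu$ is false at $w$ under $V$. Let $a\in R(w)$. Then $a$ has
successors $y,z$ which are separated by $V(p)$, and so are not $E_1$-related.
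For any $y'\in R(y)$ and $z'\in R(z)$, apply the instance of $\nu$ at $a$ to the
classes of $y,y',z,z'$. The disjunct $q\land r$ is impossible, so
\[ (E_0y'z\text{ and }z\in Q)\quad\text{or}\quad(E_0z'y\text{ and }y\in Q). \]
Hence the first alternative holds for all $y'\in R(y)$, or the second holds for
all $z'\in R(z)$. By symmetry assume the former. Since $\Box\Box\dia\top$ holds
at $w$, the set $R(y)$ is nonempty, and so $z\in Q$.

If $y\in Q$ as well, there are $v,v'$ with $E_0yv$, $Rvv'$ and $E_0vv'$. By
(T3) there is $y'\in R(y)$ with $E_1y'v'$. Then
$z\mathrel{E_0}y'\mathrel{E_1}v'\mathrel{E_0}v\mathrel{E_0}y$, contrary to the
choice of $y$ and $z$. So every $a\in R(w)$ has a successor in $Q$ and one
outside $Q$. Give $p$ the value $Q$, and give $s$ the $E_0$-class of a point of
$R(w)\cap V(s)$. This makes $\mu$ false at $w$, contradicting the instance.

In Step 3 the set $Q$ becomes the set of reflexive points. The output
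simplifies to the conjunction of:
\begin{enumerate}
\item[(i)] every point two steps from $w$ has a successor;
\item[(ii)] if $a\in R(w)$ and $y,z\in R(a)$ are distinct, then either
$R(y)=\{z\}$ and $Rzz$, or $R(z)=\{y\}$ and $Ryy$;
\item[(iii)] $w$, or some successor of $w$, has at most one successor.
\end{enumerate}
To obtain (iii), note that exactly one of the points $y,z$ in (ii) is
reflexive.
\end{exa}

\section{Correctness and canonicity of BLUR}\label{Correct}

\subsection{Kripke frames}

\begin{lem}\label{Kripke}
If \BLUR\ succeeds on $\phi$ with output $\alpha(x)$, then $\alpha$ is a local
equivalent of $\phi$, and $\phi$ is a van Benthem formula.
\end{lem}

\begin{proof}
Since $\alpha$ is equivalent to a conjunction of plain instances,
$F,w\Vdash\phi$ implies $F\models\alpha(w)$. Conversely, let
$F\models\alpha(w)$ and let $V$ be any valuation. Interpret every $E_k$ as
equality. Then $\Tow$ and $\Stab(\phi)$ hold, and the instances in the
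certificate hold at $w$. Hence $\phi$ is true at $w$ under $V$. This also shows
that the plain instances entail $\ST(\phi,x)$.
\end{proof}

\subsection{Descriptive frames}

\begin{lem}\label{Descr}
Let $\Gamma\rhd\phi$ and let $\gF=(W,R,\bW)$ be descriptive. If
$\gF,w\Vdash\Gamma$, then $\gF_\sharp,w\Vdash\phi$.
\end{lem}

\begin{proof}
Expand $(W,R)$ to a structure $N$ with a unary predicate $\underline X$ for
each $X\in\bW$. Let $\Delta(x)$ consist of:
\begin{itemize}
\item all formulae in the language of $N$ that are true of $w$;
\item $\Tow$ and $\Inst(\Gamma)$;
\item the sentences ``$\underline X$ is $k$-stable'', for $X\in\bW$ and
$k\in\mathbb Z$.
\end{itemize}

We check that $\Delta$ is finitely satisfiable. A finite part of it mentions
only finitely many $\underline X$, and only relations $E_k$ with $|k|\le n$,
say. Let $B_n$ be the Boolean subalgebra of $\bW$ generated by the sets $X$
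concerned. For $-n<k\le n$, let $B_{k-1}$ be generated by
$B_k\cup\{\dia Y:Y\in B_k\}$. All these algebras are finite. Let $E_k$ relate
two points iff they lie in the same atom of $B_k$.

The required cases of (T1), (T2) and the stability sentences are clear. For
(T3), let $E_kuu'$ and $Ruv$, and let $Y$ be the atom of $B_{k+1}$ containing
$v$. Then $u\in\dia Y\in B_k$, so $u'\in\dia Y$, as required. Finally, every
$k$-stable set belongs to $B_k$ and is therefore admissible. So the blurred
instances hold at $w$, whatever formulae $\theta_i$ they involve.

By compactness, $\Delta$ is realized by a point $c$ of an $\omega$-saturated
structure $M$. Since $M$ satisfies the theory of $N$, the map
$X\mapsto\underline X^M$ is an isomorphism from $\bW$ onto a modal algebra of
$\emptyset$-definable subsets of $M$. As $\gF$ is descriptive,
Lemma~\ref{TypeMap} gives a bounded morphism $t:(M,R)\to\gF_\sharp$ such that
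\[ t(a)\in X\iff a\in\underline X^M\qquad(a\in M,\ X\in\bW). \]
Because $\gF$ is differentiated, $t(c)=w$, and $t$ is constant on every
$E_k$-class.

Let $V$ be an arbitrary valuation on $\gF_\sharp$. Its pullback $t^{-1}V$
satisfies $\Stab(\phi)$. Since $\Gamma\rhd\phi$, the formula $\phi$ is true at
$c$ under $t^{-1}V$. Therefore it is true at $w$ under $V$.
\end{proof}

\begin{thm}\label{Sound}
If \BLUR\ succeeds on $\phi$, then $\phi$ is a locally d-persistent, hence
canonical, van Benthem formula, and the output is a local equivalent of $\phi$.
\end{thm}

\begin{proof}
Combine Lemma~\ref{Kripke} with Lemma~\ref{Descr} for $\Gamma=\{\phi\}$.
\end{proof}

\section{Completeness results}\label{Complete}

\subsection{Completeness of BLUR on supported formulae}

The following lemma is the core of the paper. A saturated tower has two natural
quotients: one by the union of the $E_k$, and one by the stable definable sets.
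If there is no certificate, the first quotient refutes $\phi$, while the second
underlies a descriptive frame validating it. We show that a supported valuation
on the first quotient always comes from the second.

\begin{lem}\label{Key}
Let $\Gamma$ be a locally d-persistent set of formulae, and let
$\phi\in\Gamma$ be supported. Then $\Gamma\rhd\phi$.
\end{lem}

\begin{proof}
Let $\phi(p_1,\dots,p_m)$ be $\kappa$-supported, and suppose that
$\Gamma\rhd\phi$ fails. Then there are a tower $M$, a point $w$ satisfying
$\Inst(\Gamma)$, and a valuation $U$ which satisfies $\Stab(\phi)$ and refutes
$\phi$ at $w$. Passing to an elementary extension, we may assume that $M$ is
$\kappa$-rich as an $L_E$-structure. Below, types, definability and
automorphisms of $M$ refer to $L_E$.

\emph{The first quotient.} By (T1) and (T2), the relation
${\approx}=\bigcup_kE_k$ is an equivalence. Let $H$ be the frame of its
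classes, with the image of $R$ as accessibility relation. By (T3), the quotient
map $h:(M,R)\to H$ is a bounded morphism. Each $U(p_i)$ is a union of
$\approx$-classes, so $H,h(w)\nVdash\phi$.

Since $\phi$ is $\kappa$-supported, it is false at $h(w)$ under a valuation $V$
supported by a set of fewer than $\kappa$ points of $H$. Write this set as
$h[A]$, where $A\subseteq M$ and $|A|<\kappa$. Put $Y_i=h^{-1}V(p_i)$. Then
\begin{equation}\label{Refute}
\text{$\phi$ is false at $w$ under the valuation $p_i\mapsto Y_i$.}
\end{equation}
An automorphism of $M$ fixing $A$ preserves $R$ and $\approx$. It therefore
induces an automorphism of $H$ fixing $h[A]$, and so it preserves each $Y_i$.
By homogeneity,
\begin{equation}\label{Types}
\text{membership in $Y_i$ depends only on the type of a point over $A$.}
\end{equation}

\emph{The second quotient.} Let $\bB$ consist of the $A$-definable subsets of
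$M$ that are $k$-stable for some $k$. By (\ref{Shift}), $\bB$ is a Boolean
algebra closed under $\dia$. Any finitely many members of $\bB$ are $k$-stable
for a common $k$, and so are equal to their own $k$-blurs. Since $w$ satisfies
$\Inst(\Gamma)$, we get $(M,R,\bB),w\Vdash\Gamma$. Let $t$ be the map of
Lemma~\ref{TypeMap}. Then $\bB_*,t(w)\Vdash\Gamma$, and local d-persistence
gives
\begin{equation}\label{Valid}
(\bB_*)_\sharp,t(w)\Vdash\phi.
\end{equation}

\emph{Comparison.} We claim that $b\in Y_i$ and $t(b)=t(c)$ imply $c\in Y_i$.
Let $X$ be any $A$-definable set containing $b$. Its blur $E_0[X]$ belongs to
$\bB$ and contains $b$, so it contains $c$. In other words, the $E_0$-class of
$c$ meets $X$. Such sets $X$ are closed under finite intersections. By
saturation over $A\cup\{c\}$, there is thus a point $b'$ with $E_0cb'$ which
has the same type over $A$ as $b$. By (\ref{Types}) we have $b'\in Y_i$, and
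$c\approx b'$ then gives $c\in Y_i$.

By the claim, $p_i\mapsto Y_i$ is the pullback along $t$ of the valuation
$p_i\mapsto t[Y_i]$ on $(\bB_*)_\sharp$. As $t$ is a bounded morphism,
(\ref{Refute}) contradicts (\ref{Valid}).
\end{proof}

\begin{thm}[Main theorem]\label{Main}
For every $\phi\in\ML$ the following are equivalent:
\begin{enumerate}
\item \BLUR\ succeeds on $\phi$;
\item $\phi$ is a locally d-persistent van Benthem formula;
\item $\phi$ is locally d-persistent and supported.
\end{enumerate}
When they hold, the output of \BLUR\ is a local first-order equivalent of
$\phi$.
\end{thm}

\begin{proof}
Theorem~\ref{Sound} gives (1)$\Rightarrow$(2) and the final assertion.
Proposition~\ref{Supp} gives (2)$\Rightarrow$(3). Lemma~\ref{Key} with
$\Gamma=\{\phi\}$ gives (3)$\Rightarrow$(1).
\end{proof}

\begin{thm}\label{Global}
The global version of \BLUR\ succeeds on $\phi$ iff $\phi$ is d-persistent and
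globally supported. In that case $\phi$ is globally $\omega$-supported, and the
returned sentence defines the class of frames validating $\phi$.
\end{thm}

\begin{proof}
Suppose that the procedure succeeds. Reading each $E_k$ as equality, as in
Lemma~\ref{Kripke}, shows that the output holds in $F$ iff $F\Vdash\phi$. If it
fails in $F$, some plain instance fails at some point, so $\phi$ is globally
$\omega$-supported. If $\gF$ is descriptive and $\gF\Vdash\phi$, then the finite
partitions in the proof of Lemma~\ref{Descr} satisfy the blurred instances at
all points. So that proof, with the closed instances in $\Delta$, gives
$\gF_\sharp,w\Vdash\phi$ for every $w$.

Conversely, let $\phi$ be d-persistent and globally supported, and suppose that
the procedure does not succeed. Follow the proof of Lemma~\ref{Key}. Now every
point of $M$ satisfies $\Inst(\phi)$, and $H\nVdash\phi$. Hence (\ref{Refute})
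holds at some point $w'$, possibly different from $w$. Since $t$ is onto,
$\bB_*\Vdash\phi$. By d-persistence (\ref{Valid}) holds at $t(w')$, and the
comparison gives the same contradiction.
\end{proof}

Regular formulae have equivalents in first-order logic with least fixed points
\cite{GV,CGV5}. For the d-persistent ones, the fixed points can be eliminated.

\begin{cor}\label{Regular}
Every (locally) d-persistent monadic regular formula is (locally) first-order
definable, and a first-order equivalent can be computed from it.
\end{cor}

\begin{proof}
Such a formula is supported by Proposition~\ref{Supp}, and hence also globally
supported. Apply Theorem~\ref{Main} or Theorem~\ref{Global}.
\end{proof}

\subsection{Comparison with SQEMA and with reduction to pure formulae}

\begin{thm}\label{Strict}\leavevmode
\begin{enumerate}
\item \BLUR\ succeeds on every locally d-persistent formula that is locally
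frame-equivalent to a pure formula. Its global version succeeds on every
d-persistent formula that is frame-equivalent to a pure formula.
\item \BLUR\ succeeds on every formula on which \SQEMA\ succeeds.
\item \BLUR\ succeeds on the formula $\phi^*$ of Example~\ref{Star}, but no set
of pure formulae defines the class of frames validating $\phi^*$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) follows from Proposition~\ref{Supp} and Theorems~\ref{Main} and
\ref{Global}.

(2) Let \SQEMA\ succeed on $\phi$. By the main theorem of
\cite[Section 4]{CGV1}, $\phi$ is locally d-persistent and is locally
frame-equivalent to
$\mathbf i\ra\bigwedge_j\md{\mathsf U}\neg\mathsf{pure}_j$. Here $\mathbf i$
names the current state and $\mathsf{pure}_j$ is the conjunction of the final
system on the $j$th branch. Now use (1).

(3) Success was shown in Example~\ref{Star}. For the rest we use a bisimulation
argument of the kind studied in \cite{tenCate}. Let $F$ have the points $w$ and
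$a_n,b_n,c_n$ for $n\in\mathbb N$, with
\[
R(w)=\{a_n:n\in\mathbb N\},\qquad R(a_n)=R(b_n)=\{b_n,c_n\},\qquad
R(c_n)=\{b_n\}.
\]
Obtain $F'$ by adding a successor $a_\infty$ of $w$ and a point $b_\infty$,
with $R(a_\infty)=R(b_\infty)=\{b_\infty\}$. Conditions (i)--(iii) of
Example~\ref{Star} hold at every point of $F'$, while (iii) fails at $w$ in
$F$. So $F'\Vdash\phi^*$ and $F\nVdash\phi^*$.

Let $\pi$ be a pure formula valid in $F'$, and assign points of $F$ to its
nominals. Choose $N\in\mathbb N$ greater than the indices of all the named
points. Define a relation $Z$ between $F$ and $F'$ as follows. It is the
identity on $w$ and on the points of index less than $N$. It relates all
$a$-points of index at least $N$ to each other, and all $b$- and $c$-points of
index at least $N$ to each other, the index $\infty$ included.

An $a$-point has $w$ as its only predecessor, and it has successors, all of
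which are $b$- or $c$-points of the same index. A $b$- or $c$-point has
successors, all of which are $b$- or $c$-points of the same index. Its
predecessors are the $a$-point of that index and at least one $b$- or $c$-point
of that index. It follows that $Z$ is a bisimulation for $R$ and $R^{-1}$. It
is total on both sides and respects the nominals. So $\pi$ is true throughout
$F$ under the given assignment. Thus every pure formula valid in $F'$ is valid
in $F$.
\end{proof}

Part (1) applies equally to the extensions of \SQEMA\ and to \ALBA, whenever
they establish d-persistence of a formula of $\ML$ and reduce it to a pure
formula. By part (3), $\phi^*$ is not frame-equivalent to any set of formulae
which they reduce in this way. In particular, its logic cannot be axiomatized
by inductive formulae.

\subsection{The first-order conditions returned by BLUR}

Consider the following two properties of an $L_0$-formula $\alpha(x)$.
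\begin{itemize}
\item[(P)] If $F\models\alpha(w)$, then $\alpha$ holds of $w$ in the subframe
generated by $w$, and $G\models\alpha(f(w))$ for every bounded morphism
$f:F\to G$.
\item[(O)] There is $\kappa$ such that, whenever $F\not\models\alpha(w)$, we
have $F/A\not\models\alpha([w])$ for some $A$ with $|A|<\kappa$.
\end{itemize}
Put $\Lambda_\alpha=\{\psi\in\ML:\alpha(x)\models\ST(\psi,x)\}$. This set is
recursively enumerable and closed under conjunction. The next lemma is a local
form of the Fine--van Benthem theorem \cite{Fine,vBBook}, with the usual proof.

\begin{lem}\label{FineLocal}
Let $\alpha$ satisfy \textup{(P)} and let $\gF=(W,R,\bW)$ be descriptive. If
$\gF,w\Vdash\Lambda_\alpha$, then $\gF_\sharp\models\alpha(w)$. In particular,
$\Lambda_\alpha$ is locally d-persistent.
\end{lem}

\begin{proof}
Take a variable $p_X$ for each $X\in\bW$ and put $V(p_X)=X$. Let $\Delta$ be
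the set of formulae in these variables that are true at $w$ under $V$. For
$\delta\in\Delta$, the formula $\alpha(x)\land\ST(\delta,x)$ is satisfiable,
since otherwise a renaming of $\neg\delta$ would lie in $\Lambda_\alpha$. By
compactness, there is an $\omega$-saturated Kripke model $N$ with a point $v$
satisfying $\alpha$ and $\Delta$.

Let $u$ be reachable from $v$ in $n$ steps. If $\delta$ is true at $u$, then
$\dia^n\delta\in\Delta$, so $\delta$ is true somewhere in $(\gF,V)$. Since
$\gF$ is compact and differentiated, exactly one point $f(u)\in W$ satisfies
the same modal formulae as $u$. In particular, $f(v)=w$.

If $Ruu'$, then $f(u)\in\dia X$ for every admissible $X$ containing $f(u')$, so
$Rf(u)f(u')$ by tightness. If $Rf(u)y$, then each formula true at $y$ is true
at a successor of $u$, and saturation gives a successor $u'$ of $u$ with
$f(u')=y$. So $f$ is a bounded morphism from the subframe generated by $v$ to
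$\gF_\sharp$. Now apply (P).
\end{proof}

\begin{thm}\label{Inverse}
For every $L_0$-formula $\alpha(x)$ the following are equivalent:
\begin{enumerate}
\item $\alpha$ is a local equivalent of a formula on which \BLUR\ succeeds;
\item $\alpha$ is a local equivalent of a supported formula;
\item $\alpha$ satisfies \textup{(P)} and \textup{(O)}.
\end{enumerate}
When they hold, a formula as in \textup{(1)} can be computed from $\alpha$.
\end{thm}

\begin{proof}
(1)$\Rightarrow$(2) follows from Theorem~\ref{Main}. For (2)$\Rightarrow$(3),
local validity of any modal formula satisfies (P). Property (O) holds because a
valuation supported by $A$ is a pullback from $F/A$.

Assume (3), with $\kappa$ as in (O). We first show that the plain instances of
members of $\Lambda_\alpha$ entail $\alpha$. If not, there is a $\kappa$-rich
frame $F=(W,R)$ with a point $w$ satisfying these instances and $\neg\alpha$.
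Choose $A$ by (O), and let $\bB$ be the algebra of all $A$-definable subsets of
$W$. Then $(W,R,\bB),w\Vdash\Lambda_\alpha$. By Lemmas~\ref{TypeMap} and
\ref{FineLocal}, $(\bB_*)_\sharp\models\alpha(t(w))$. By homogeneity, the
fibres of $t$ are exactly the orbits over $A$. So $t$ induces an isomorphism
from $F/A$ to $(\bB_*)_\sharp$ sending $[w]$ to $t(w)$. This contradicts the
choice of $A$.

By compactness, and since $\Lambda_\alpha$ is closed under conjunction,
finitely many plain instances of a single $\phi\in\Lambda_\alpha$ entail
$\alpha$. Then $\phi$ is a van Benthem formula with local equivalent $\alpha$.
By Lemmas~\ref{FineLocal} and \ref{Key}, $\Lambda_\alpha\rhd\phi$. By
compactness again, $\psi\rhd\phi$ for a single $\psi\in\Lambda_\alpha$. Both
$\phi$ and $\psi$ can be found by proof search.

Put $\chi=\phi\land\psi$. Then $\chi\in\Lambda_\alpha$, and the plain instances
of $\chi$ entail $\alpha$. So $\chi$ is a van Benthem formula with local
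equivalent $\alpha$. Let $\gF$ be descriptive and $\gF,w\Vdash\chi$.
Lemma~\ref{Descr} gives $\gF_\sharp,w\Vdash\phi$, hence
$\gF_\sharp\models\alpha(w)$, hence $\gF_\sharp,w\Vdash\chi$. Thus $\chi$ is
locally d-persistent, and \BLUR\ succeeds on it by Theorem~\ref{Main}.
\end{proof}

\begin{cor}\label{Repair}
Let $\phi$ be a van Benthem formula, or a pure formula whose local validity
satisfies \textup{(P)}. From $\phi$ one can compute a locally d-persistent
formula $\phi^c\in\ML$ that is locally frame-equivalent to it. The modal logic
of the frames validating $\phi$ is $\mathbf K\oplus\phi^c$, and so it is
finitely axiomatizable.
\end{cor}

\begin{proof}
In both cases a local equivalent $\alpha$ of $\phi$ is computable. It satisfies
condition (2) of Theorem~\ref{Inverse} in the first case, by
Proposition~\ref{Supp}, and condition (3) in the second, by (\ref{PureOrbit}).
Let $\phi^c$ be the formula that the theorem provides. The normal logic
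$\mathbf K\oplus\phi^c$ is canonical, and hence complete for its frames, which
are the frames of $\phi$.
\end{proof}

For a van Benthem formula $\phi$, the logic $\mathbf K\oplus\phi$ is therefore
Kripke complete iff it contains $\phi^c$. So Kripke completeness is
semi-decidable on this class.

\subsection{Termination cannot be achieved}

The following is a variation on Chagrova's theorem \cite{Chagrova}. It uses a
coding of several modalities by one, in the manner of Thomason \cite{Thomason}.

\begin{prop}\label{Undec}
No decidable set of formulae contains all those on which \BLUR\ succeeds and
consists only of locally first-order definable formulae.
\end{prop}

\begin{proof}
Fix a finitely presented monoid $S$ with undecidable word problem \cite{Post}.
Let its generators be $1,\dots,n$, let $e$ be its identity, and assume that its
set of defining pairs $(u_j,v_j)$ is symmetric. Put $c=n+1$. For $0\le i\le c$
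define
\[
\tau_i=\dia^i\top\land\Box^{i+1}\bot,\qquad
\md i\psi=\dia\bigl(\dia\tau_i\land\dia(\neg\tau_i\land\psi)\bigr),\qquad
[i]\psi=\neg\md i\neg\psi .
\]
In every frame, $\md i$ is the diamond of a relation $R_i$, defined by a fixed
$L_0$-formula. For a word $u$ in the generators, define $\md u$ and $R_u$ by
composition. Let $\chi$ be the conjunction of the Sahlqvist implications
\[
p\ra\md0p,\qquad \md0\md ip\ra\md0p\quad(1\le i\le n),\qquad
\md0(p'\land\md{u_j}p)\ra\md0(p'\land\md{v_j}p).
\]
It is valid at $w$ iff $R_0(w)$ contains $w$, is closed under $R_1,\dots,R_n$,
and satisfies $R_{u_j}(y)=R_{v_j}(y)$ for all $y\in R_0(w)$ and all $j$. Put
\[
\phi_{u,v}=\chi\land\Bigl((\md uq\ra\md vq)\lor
\bigl([c]([c]r\ra r)\ra[c]r\bigr)\Bigr).
\]

Suppose that $u=v$ in $S$. Then validity of $\chi$ at $w$ implies
$R_u(w)=R_v(w)$. So $\phi_{u,v}$ is locally frame-equivalent to its conjunct
$\chi$, which is a locally d-persistent van Benthem formula. Hence
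$\phi_{u,v}$ is one too, and \BLUR\ succeeds on it.

Suppose that $u\ne v$ in $S$. On the disjoint union of $S$ and $\mathbb N$
define the relations
\[
T_0=\{e\}\times S,\qquad T_i=\{(s,s\cdot i):s\in S\}\quad(1\le i\le n),\qquad
T_c=(\{e\}\times\mathbb N)\cup\{(k,l)\in\mathbb N^2:k>l\}.
\]
Build a frame $G$ as follows. Give each of these original points a loop. Add
points $t_0,\dots,t_c$ with arrows $t_{i+1}\to t_i$. For each $i$ and each
$(y,z)\in T_i$, add a new point $d$ with arrows $y\to d$, $d\to z$ and
$d\to t_i$. In $G$, the formula $\tau_i$ is true only at $t_i$, and
$R_i(y)=T_i(y)$ for every original point $y$. So $\chi$ and the L\"ob formula
for $[c]$ are valid at $e$, and $G,e\Vdash\phi_{u,v}$.

By compactness, $G$ has an elementary extension in which $R_c(e)$ contains
points $d_0,d_1,\dots$ with $R_cd_kd_{k+1}$ for all $k$. There we still have
$R_u(e)\not\subseteq R_v(e)$. Make $q$ false exactly on $R_v(e)$, and $r$ false
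exactly at the $d_k$. This refutes $\phi_{u,v}$ at $e$. Therefore $\phi_{u,v}$
is not locally first-order definable.

A set as in the statement would thus decide the word problem of $S$.
\end{proof}

\section{Concluding remarks and further work}\label{Concl}

By Theorem~\ref{Main}, \BLUR\ can miss a locally d-persistent formula only if
there is no bound on the number of points that must be fixed in order to refute
it. We end with two directions that this leaves open.

\begin{description}
\item[Refutations that need choice] The formula
$(\dia\dia p\ra\dia p)\land(\Box\dia p\ra\dia\Box p)$ is canonical and
first-order definable \cite{BRV}. It is not valid on $(\mathbb Q,<)$. However,
a valuation with finite support is constant on a final segment of $\mathbb Q$,
and so makes the formula true everywhere. By Theorems~\ref{Main} and
\ref{Global}, neither version of \BLUR\ succeeds on it. We do not know whether
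there is a natural wider class, containing this formula, for which a
completeness theorem like Theorem~\ref{Main} holds.

\item[Efficient fragments] We make no claim about the efficiency of the search
in Step 2. In practice one would run \SQEMA\ first and resort to \BLUR\ when it
fails. Bounding the size of the certificates and of their derivations gives
terminating algorithms, which together cover everything that \BLUR\ does. It
would be useful to have rewriting rules that find certificates such as that of
Example~\ref{Star} directly.
\end{description}

\begin{thebibliography}{99}

\bibitem{vB79} J.~van Benthem. Syntactic aspects of modal incompleteness
theorems. \emph{Theoria} 45 (1979), 63--77.

\bibitem{vBBook} J.~van Benthem. \emph{Modal Logic and Classical Logic}.
Bibliopolis, 1983.

\bibitem{BRV} P.~Blackburn, M.~de Rijke and Y.~Venema. \emph{Modal Logic}.
Cambridge University Press, 2001.

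\bibitem{tenCate} B.~ten Cate. \emph{Model Theory for Extended Modal
Languages}. PhD thesis, University of Amsterdam, 2005.

\bibitem{Chagrova} L.~A. Chagrova. An undecidable problem in correspondence
theory. \emph{J. Symbolic Logic} 56 (1991), 1261--1272.

\bibitem{CG4} W.~Conradie and V.~Goranko. Algorithmic correspondence and
completeness in modal logic. IV. Semantic extensions of SQEMA. \emph{J. Applied
Non-Classical Logics} 18 (2008), 175--211.

\bibitem{CGV1} W.~Conradie, V.~Goranko and D.~Vakarelov. Algorithmic
correspondence and completeness in modal logic. I. The core algorithm SQEMA.
\emph{Logical Methods in Computer Science} 2(1:5) (2006).

\bibitem{CGV2} W.~Conradie, V.~Goranko and D.~Vakarelov. Algorithmic
correspondence and completeness in modal logic. II. Polyadic and hybrid
extensions of the algorithm SQEMA. \emph{J. Logic and Computation} 16 (2006),
579--612.

\bibitem{CGV3} W.~Conradie, V.~Goranko and D.~Vakarelov. Algorithmic
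correspondence and completeness in modal logic. III. Extensions of the
algorithm SQEMA with substitutions. \emph{Fundamenta Informaticae} 92 (2009),
307--343.

\bibitem{CGV5} W.~Conradie, V.~Goranko and D.~Vakarelov. Algorithmic
correspondence and completeness in modal logic. V. Recursive extensions of
SQEMA. \emph{J. Applied Logic} 8 (2010), 319--333.

\bibitem{CP} W.~Conradie and A.~Palmigiano. Algorithmic correspondence and
canonicity for distributive modal logic. \emph{Ann. Pure Appl. Logic} 163
(2012), 338--376.

\bibitem{CPS} W.~Conradie, A.~Palmigiano and S.~Sourabh. Algebraic modal
correspondence: Sahlqvist and beyond. arXiv:1606.06881.

\bibitem{Fine} K.~Fine. Some connections between elementary and modal logic. In
\emph{Proc. Third Scandinavian Logic Symposium}, North-Holland, 1975, 15--31.

\bibitem{GV} V.~Goranko and D.~Vakarelov. Elementary canonical formulae:
extending Sahlqvist's theorem. \emph{Ann. Pure Appl. Logic} 141 (2006),
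180--217.

\bibitem{Hodges} W.~Hodges. \emph{Model Theory}. Cambridge University Press,
1993.

\bibitem{Hodkinson} I.~Hodkinson. Hybrid formulas and elementarily generated
modal logics. \emph{Notre Dame J. Formal Logic} 47 (2006), 443--478.

\bibitem{Hughes} G.~E. Hughes. Every world can see a reflexive world.
\emph{Studia Logica} 49 (1990), 175--181.

\bibitem{Kikot} S.~Kikot. An extension of Kracht's theorem to generalized
Sahlqvist formulas. arXiv:1003.2603.

\bibitem{Kracht} M.~Kracht. How completeness and correspondence theory got
married. In \emph{Diamonds and Defaults}, Kluwer, 1993, 175--214.

\bibitem{Post} E.~L. Post. Recursive unsolvability of a problem of Thue.
\emph{J. Symbolic Logic} 12 (1947), 1--11.

\bibitem{Sahlqvist} H.~Sahlqvist. Completeness and correspondence in the first
and second order semantics for modal logic. In \emph{Proc. Third Scandinavian
Logic Symposium}, North-Holland, 1975, 110--143.

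\bibitem{SV} G.~Sambin and V.~Vaccaro. A new proof of Sahlqvist's theorem on
modal definability and completeness. \emph{J. Symbolic Logic} 54 (1989),
992--999.

\bibitem{Thomason} S.~K. Thomason. Reduction of tense logic to modal logic. I.
\emph{J. Symbolic Logic} 39 (1974), 549--551.

\end{thebibliography}

\end{document}
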